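# A Short Proof of the Second-Order Asymptotics for Successive Refinement Using Gaussian Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Wu and Zhou derived achievable second-order rates for successive refinement of a memoryless source, when each of two layers applies minimum Euclidean distance encoding to a spherical or an i.i.d. Gaussian codebook. We give a short, elementary proof of their theorem. It covers all four codebook combinations at once, keeps the $O(\log n)$ remainder, and needs a finite fourth moment of the source in place of a sixth. The proof rests on one lemma: near its design point, a layer with $M$ codewords multiplies the power of its input by almost exactly $M^{-2/n}$, with high probability. Applying the lemma twice reduces the theorem to the central limit theorem for the source power. For sources of positive dispersion, the same estimates give the ensemble converse that was left open, the exact second-order rates under separate excess-distortion probabilities and, if the squared source has a finite exponential moment, exact moderate deviations constants.

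## I. Introduction

In successive refinement [1], [2], a source sequence $X^n$ is described in two stages. The first message must allow reconstruction within distortion $D_1$, and the two messages together must allow reconstruction within a smaller distortion $D_2$. Reliability is measured either by the joint excess-distortion probability (JEP), which is the probability that at least one target is missed, or by the two separate excess-distortion probabilities (SEP). For a known source distribution, second-order asymptotics were studied by No, Ingber and Weissman [3] under SEP and by Zhou, Tan and Motani [4] under JEP.

If only the source power is known, a natural choice is a random Gaussian codebook with minimum distance encoding. Lapidoth [5] found the first-order performance of this mismatched scheme for one layer. Zhou, Tan and Motani [6] found its second-order performance for both spherical and i.i.d. Gaussian codebooks. Bai, Wu and Zhou [7, Theorem 1] extended the achievability part to two layers under JEP.

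The proof in [7] is the only one of that theorem known to us, and it analyzes the two codebook types separately. The spherical codebook requires upper and lower estimates of cap areas in terms of Gamma functions. The i.i.d. codebook requires the Bahadur–Rao strong large deviations theorem. Each type has its own rate function, whose monotonicity and Taylor expansion are needed. The first layer is handled by the achievability proofs of [6], including the Berry–Esseen theorem. The second layer also draws on the converse proofs of [6], to show that the first-layer distortion is not too small. This paper replaces these steps by a single two-sided estimate.

### A. Main Contributions

Our main contribution is a self-contained proof of [7, Theorem 1]. The distortion between a vector and a codeword is the sum of an angular term and the *square* of a length mismatch. The angular term has the same law for both codebook types. The fluctuations of the input power and of the codeword length, of order $n^{-1/2}$, contribute only order $1/n$ to the squared term. Hence Chebyshev's inequality gives enough control of the codeword length, and no rate function has to be computed.

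The resulting estimate bounds the distortion from both sides, so the residual of the first layer is a valid input for the second. The whole proof uses the density of a random angle, Pythagoras' theorem, the union bound, Chebyshev's inequality and the central limit theorem.

For sources of positive dispersion, we also record short consequences that go beyond [7]. These are an ensemble converse, the exact second-order rates under SEP and, under an exponential moment condition, exact moderate deviations constants. We do not revisit the large deviations results of [7].

### B. Other Related Works

The geometric ingredients are classical. That the sine of the smallest angle to a random spherical codebook is close to $M^{-1/n}$ goes back to Wyner [8] and Sakrison [9]. Kipnis and Reeves [10] used a quantitative form of this fact to compare quantization error with Gaussian noise. Separating angle from length is the principle of shape–gain quantization [11]. Pronzato and Zhigljavsky [12] used such a separation to study the expected distortion of rotationally invariant random codebooks.

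Following the residual from stage to stage is also an established method, notably for sparse representations and sparse regression codes [13]–[15]. We combine these ideas in a two-sided form that is accurate enough for second-order asymptotics. For Gaussian sources with unconstrained codes, Zhou [16] recently recovered the second-order region of successive refinement from that of multiple descriptions. That argument uses a different code and does not cover the mismatched setting.

### C. Organization of the Rest of the Paper

Section II describes the model and Section III states the results. Section IV contains the entire proof of the main theorem. Section V derives the additional results, and Section VI concludes.

## II. Problem Formulation

### Notation

Logarithms are natural, $\log 0=-\infty$, and $[M]:=\{1,\ldots,M\}$. The *power* of $x^n\in\mathbb R^n$ is $\|x^n\|^2/n$, and $d(x^n,y^n):=\|x^n-y^n\|^2/n$. The standard Gaussian tail function is $Q$, and $\Rightarrow$ denotes convergence in distribution. We write $f_{\rm sp}(\cdot|c^n,P)$ for the uniform law on the sphere with center $c^n$ and radius $\sqrt{nP}$, and $f_{\rm iid}(\cdot|c^n,P)$ for $\mathcal N(c^n,PI_n)$.

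### A. The Source and the Code

The source symbols are i.i.d. copies of a real random variable $X$ with $\mathsf E[X^2]=\sigma^2$ and $\mathsf E[X^4]=\zeta<\infty$. The mismatched dispersion [6] is

$$
\mathrm V:=\frac{\zeta-\sigma^4}{4\sigma^4}. \tag{1}
$$

Throughout, we fix distortion levels $\sigma^2>D_1>D_2>0$, an arbitrary $\lambda\in(D_2/D_1,1]$ and arbitrary codebook types $(\dagger,\ddagger)\in\{{\rm sp},{\rm iid}\}^2$.

**Definition 1** ([7]). An $(n,M_1,M_2)$-code has the following codebooks, drawn independently of the source.

- The codewords $Y^n(i)$, $i\in[M_1]$, are independent with law $f_\dagger(\cdot|\mathbf 0,\sigma^2-\lambda D_1)$.
- Given these, the codewords $Z^n(i,j)$, $(i,j)\in[M_1]\times[M_2]$, are independent with laws $f_\ddagger(\cdot|Y^n(i),\lambda D_1-D_2)$.

The encoders send

$$
I:=\arg\min_{i\in[M_1]}d(X^n,Y^n(i)),\qquad J:=\arg\min_{j\in[M_2]}d(X^n,Z^n(I,j)), \tag{2}
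$$

with ties going to the smallest index. The decoders output $\hat X_1^n:=Y^n(I)$ and $\hat X_2^n:=Z^n(I,J)$.

Denote the source power and the two distortions by

$$
W_0:=\|X^n\|^2/n,\qquad W_1:=d(X^n,\hat X_1^n),\qquad W_2:=d(X^n,\hat X_2^n). \tag{3}
$$

The ensemble SEP are $\Pr\{W_k>D_k\}$ for $k\in[2]$, and the ensemble JEP is

$$
\mathrm P_n:=\Pr\{W_1>D_1\text{ or }W_2>D_2\}. \tag{4}
$$

All probabilities are over both the source and the codebooks.

### B. Deviations from the Design Point

The code is designed for the powers $(a_0,a_1,a_2):=(\sigma^2,\lambda D_1,D_2)$, and layer $k$ has codebook power $a_{k-1}-a_k$. We measure the deviations of the powers by

$$
S_k:=\frac12\log\frac{W_k}{a_k},\qquad k\in\{0,1,2\}, \tag{5}
$$

and those of the rates by

$$
\delta_1:=\frac{\log M_1}{n}-\frac12\log\frac{a_0}{a_1},\qquad
\delta_2:=\frac{\log M_1M_2}{n}-\frac12\log\frac{a_0}{a_2}. \tag{6}
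$$

The dependence on $n$ is suppressed. In this notation,

$$
\mathrm P_n=\Pr\Big\{S_1>\tfrac12\log\tfrac1\lambda\ \text{ or }\ S_2>0\Big\}. \tag{7}
$$

## III. Main Results

### A. Second-Order Asymptotics

The main theorem is [7, Theorem 1], with the assumption $\mathsf E[X^6]<\infty$ removed.

**Theorem 1.** *Let $\mathsf E[X^4]<\infty$. For every $\varepsilon\in(0,1)$, $\lambda\in(D_2/D_1,1]$ and $(\dagger,\ddagger)\in\{{\rm sp},{\rm iid}\}^2$, there is a sequence of $(n,M_1,M_2)$-codes with*

$$
\log M_1=\frac n2\log\frac{\sigma^2}{\lambda D_1}+\sqrt{n\mathrm V}\,Q^{-1}(\varepsilon)+O(\log n), \tag{8}
$$

$$
\log M_1M_2=\frac n2\log\frac{\sigma^2}{D_2}+\sqrt{n\mathrm V}\,Q^{-1}(\varepsilon)+O(\log n), \tag{9}
$$

*and*

$$
\lim_{n\to\infty}\mathrm P_n\le\varepsilon. \tag{10}
$$

*The limit equals $\varepsilon$ if $\mathrm V>0$, and $0$ if $\mathrm V=0$.*

The proof, in Section IV, shows that $S_k=S_0-\delta_k+O(\log n/n)$ for both layers with probability tending to one. Both distortions are thus governed by the source power alone. This explains why the codebook types do not matter and why a univariate Gaussian quantile describes a joint error event.

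The same estimates determine the second-order behavior exactly.

**Theorem 2.** *Let $\mathsf E[X^4]<\infty$, $\mathrm V>0$ and $(L_1,L_2)\in\mathbb R^2$.*

*(i) If a sequence of codes satisfies $\sqrt n\,\delta_k\to L_k$ for both $k\in[2]$, then*

$$
\Pr\{W_1>\lambda D_1\}\to Q\big(L_1/\sqrt{\mathrm V}\big),\qquad \Pr\{W_2>D_2\}\to Q\big(L_2/\sqrt{\mathrm V}\big), \tag{11}
$$

$$
\mathrm P_n\to\begin{cases}Q\big(\min\{L_1,L_2\}/\sqrt{\mathrm V}\big)&\text{if }\lambda=1,\\[2pt] Q\big(L_2/\sqrt{\mathrm V}\big)&\text{if }\lambda<1.\end{cases} \tag{12}
$$

*(ii) Put $N_1:=M_1$ and $N_2:=M_1M_2$, and fix $k\in[2]$. Every sequence of codes in Definition 1 with $\log N_k\le\frac n2\log\frac{\sigma^2}{D_k}+\sqrt nL_k+o(\sqrt n)$ satisfies*

$$
\liminf_{n\to\infty}\Pr\{W_k>D_k\}\ge Q\big(L_k/\sqrt{\mathrm V}\big). \tag{13}
$$

Section V-A gives the proof. Part (ii) is the second-order ensemble converse left open in [7]. Since the JEP dominates each SEP, the $\sqrt n$ term in (9) cannot be lowered, and neither can the one in (8) when $\lambda=1$.

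For $\lambda=1$, the two parts show that separate tolerances $(\varepsilon_1,\varepsilon_2)\in(0,1)^2$ can be met asymptotically if and only if $L_k\ge\sqrt{\mathrm V}Q^{-1}(\varepsilon_k)$ for both $k$. This improves [7, Theorem 2], where $\min\{\varepsilon_1,\varepsilon_2\}$ appears in both constraints.

### B. Moderate Deviation Asymptotics

Let $\rho_n>0$ satisfy $\rho_n\to0$ and $\sqrt n\rho_n\to\infty$.

**Theorem 3.** *Let $\mathrm V>0$ and $\mathsf E[e^{tX^2}]<\infty$ for some $t>0$. If a sequence of codes satisfies $\delta_1/\rho_n\to\theta_1$ and $\delta_2/\rho_n\to\theta_1+\theta_2$ with $\theta_1,\theta_2>0$, then*

$$
\lim_{n\to\infty}-\frac{\log\mathrm P_n}{n\rho_n^2}=\begin{cases}\theta_1^2/(2\mathrm V)&\text{if }\lambda=1,\\[2pt](\theta_1+\theta_2)^2/(2\mathrm V)&\text{if }\lambda<1.\end{cases} \tag{14}
$$

Section V-B gives the proof. The constant achieved in [7, Theorem 3] is $\theta_1^2/(2\mathrm V)$ in both cases.

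## IV. Proof of Second-Order Asymptotics under JEP (Theorem 1)

### A. Preliminaries

Let $n\ge3$ and let $x^n$ have power $w>0$. Let $Y^n$ be a rotationally invariant random vector that is almost surely nonzero. Put $G:=\|Y^n\|/\sqrt n$, and let $\Theta\in[0,\pi]$ be the angle between $x^n$ and $Y^n$.

The direction of $Y^n$ is uniform and independent of its length. Thus $\Theta$ is independent of $G$ and, by spherical coordinates, has a density $g_n(\varphi)$ proportional to $\sin^{n-2}\varphi$. The normalizing integral $\int_0^\pi\sin^{n-2}\varphi\,\mathrm d\varphi$ is at most $\pi$ and at least $\int_0^{\pi/2}\sin^{n-2}\varphi\cos\varphi\,\mathrm d\varphi=1/(n-1)$. Hence

$$
\frac1\pi\sin^n\varphi\le g_n(\varphi)\le n\sin^{n-2}\varphi. \tag{15}
$$

Projecting $x^n$ onto the line spanned by $Y^n$ gives

$$
d(x^n,Y^n)=w\sin^2\Theta+\big(\sqrt w\cos\Theta-G\big)^2. \tag{16}
$$

It follows that for every $t>0$,

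$$
\Pr\{d(x^n,Y^n)\le wt^2\}\le\Pr\{\sin\Theta\le t\}\le\pi n\,t^{n-2}, \tag{17}
$$

where the first step drops the last term of (16) and the second integrates (15) over a set of length at most $\pi$.

### B. Analysis of One Layer

**Lemma 4.** *Given $a>b>0$, there are constants $C>0$ and $u_0\in(0,1]$ with the following property. Let $2/\sqrt n\le u\le u_0$, let $x^n$ have power $w$, and let $M$ be a positive integer. Suppose that*

$$
\xi:=\frac12\log\frac wa\qquad\text{and}\qquad\delta:=\frac{\log M}{n}-\frac12\log\frac ab \tag{18}
$$

*both lie in $[-u,u]$. Draw $Y^n(1),\ldots,Y^n(M)$ independently from $f_\dagger(\cdot|\mathbf 0,a-b)$, where $\dagger\in\{{\rm sp},{\rm iid}\}$, and put $W:=\min_{i\in[M]}d(x^n,Y^n(i))$. Then*

$$
\Pr\Big\{\Big|\frac12\log\frac Wb-(\xi-\delta)\Big|>Cu^2\Big\}\le Cne^{-nu^2}. \tag{19}
$$

*Proof.* All implied constants depend only on $(a,b)$, and $u_0$ is taken small in terms of $(a,b)$. Put $P:=a-b$ and $s:=M^{-1/n}$. By (18),

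$$
w=a+O(u),\qquad s^2=b/a+O(u),\qquad ws^2=be^{2(\xi-\delta)}. \tag{20}
$$

It therefore suffices to show that $W=ws^2(1+O(u^2))$ outside an event of probability $O(ne^{-nu^2})$.

*No codeword is much closer than $ws^2$.* By the union bound, (17) and $Ms^n=1$,

$$
\Pr\{W\le ws^2e^{-2u^2}\}\le M\pi n\,(se^{-u^2})^{n-2}=O(ne^{-nu^2}). \tag{21}
$$

*Some codeword is about that close.* Let $\alpha:=\arcsin(se^{u^2})$. We have $se^{u^2}=\sqrt{b/a}+O(u)$ with $b<a$, and $1/n\le u^2$. So for small $u_0$, the angle $\alpha$ is well defined and $\alpha+1/n\le\pi/2$. Call a codeword *good* if

$$
\alpha\le\Theta\le\alpha+\frac1n\qquad\text{and}\qquad|G^2-P|\le Pu. \tag{22}
$$

By (15), the first condition has probability at least $\sin^n\alpha/(\pi n)=e^{nu^2}/(\pi nM)$. For either codebook type, $G^2$ has mean $P$ and variance at most $2P^2/n$. By Chebyshev's inequality, the second condition has probability at least $1-2/(nu^2)\ge1/2$.

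The two conditions are independent, so each codeword is good with probability $p\ge e^{nu^2}/(2\pi nM)$. The probability that no codeword is good is

$$
(1-p)^M\le e^{-Mp}\le\frac1{Mp}\le2\pi ne^{-nu^2}. \tag{23}
$$

A good codeword has $\sin^2\Theta=s^2+O(u^2)$, and hence $w\cos^2\Theta=P+O(u)$ by (20). Since $\cos\Theta\ge0$ and $P>0$, both $\sqrt w\cos\Theta$ and $G$ equal $\sqrt P+O(u)$. The last term of (16) is then $O(u^2)$. Thus, whenever a good codeword exists,

$$
W\le ws^2+O(u^2)=ws^2\big(1+O(u^2)\big). \tag{24}
$$

Combining (21), (23) and (24) proves the lemma. ∎

### C. Analysis of Two Layers

**Lemma 5.** *There is a constant $C$, depending only on $(a_0,a_1,a_2)$, with the following property. Let $u_n>0$ satisfy $u_n\to0$ and $nu_n^2\to\infty$, and consider codes with $\delta_1,\delta_2=o(u_n)$. For all large $n$, the event*

$$
\mathcal A_n:=\big\{|S_0|\le u_n/2\ \text{ and }\ |S_k-(S_0-\delta_k)|\le Cu_n^2\text{ for both }k\in[2]\big\} \tag{25}
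$$

*satisfies*

$$
\Pr\{\mathcal A_n^{\rm c}\}\le\Pr\{|S_0|>u_n/2\}+Cne^{-nu_n^2}. \tag{26}
$$

*Proof.* Let $C_k$ be the constant of Lemma 4 for $(a,b)=(a_{k-1},a_k)$, and put $C:=C_1+C_2$. Take $n$ so large that $u=u_n$ is admissible in Lemma 4 for both pairs, $|\delta_1|+C_1u_n^2\le u_n/2$, and $|\delta_2-\delta_1|\le u_n$.

Condition on a source sequence with $|S_0|\le u_n/2$. Lemma 4 with $\xi=S_0$ and $\delta=\delta_1$ gives

$$
|S_1-(S_0-\delta_1)|\le C_1u_n^2, \tag{27}
$$

except with probability at most $C_1ne^{-nu_n^2}$. Note that (27) implies $|S_1|\le u_n$.

Now condition also on a first-layer codebook for which (27) holds. This fixes $I$ and the residual $X^n-Y^n(I)$, whose power is $W_1$. The vectors $Z^n(I,j)-Y^n(I)$, $j\in[M_2]$, are conditionally independent with law $f_\ddagger(\cdot|\mathbf 0,a_1-a_2)$. Their smallest distortion from the residual is $W_2$. Lemma 4 with $\xi=S_1$ and $\delta=\delta_2-\delta_1$ gives

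$$
|S_2-(S_1-\delta_2+\delta_1)|\le C_2u_n^2, \tag{28}
$$

except with probability at most $C_2ne^{-nu_n^2}$. By the triangle inequality, (27) and (28) imply that $\mathcal A_n$ occurs. Adding the exceptional probabilities gives (26). ∎

### D. Choice of the Codebook Sizes

The central limit theorem gives $\sqrt n(W_0-\sigma^2)\Rightarrow\mathcal N(0,\zeta-\sigma^4)$. The map $w\mapsto\frac12\log(w/\sigma^2)$ has derivative $1/(2\sigma^2)$ at $\sigma^2$, so

$$
\sqrt n\,S_0\Rightarrow\mathcal N(0,\mathrm V). \tag{29}
$$

Put $z:=\sqrt{\mathrm V}Q^{-1}(\varepsilon)$ and $u_n:=\sqrt{2(\log n)/n}$. With $C$ from Lemma 5, choose

$$
M_1:=\Big\lceil n^{2C}e^{\sqrt nz}\Big(\frac{\sigma^2}{\lambda D_1}\Big)^{n/2}\Big\rceil,\qquad
M_2:=\Big\lceil\Big(\frac{\lambda D_1}{D_2}\Big)^{n/2}\Big\rceil. \tag{30}
$$

For large $n$, rounding up adds at most $\log2$ to each logarithm. Hence (8) and (9) hold, and

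$$
0\le\delta_k-\frac z{\sqrt n}-Cu_n^2\le\frac{\log4}n,\qquad k\in[2]. \tag{31}
$$

In particular $\delta_k=o(u_n)$. Since $\sqrt nu_n\to\infty$ and $ne^{-nu_n^2}=1/n$, Lemma 5 and (29) give $\Pr\{\mathcal A_n^{\rm c}\}\to0$.

Let $\eta_n:=(4C\log n+\log4)/\sqrt n$, which tends to zero. On $\mathcal A_n$, (31) yields

$$
\sqrt nS_0-z-\eta_n\le\sqrt nS_k\le\sqrt nS_0-z,\qquad k\in[2]. \tag{32}
$$

Inserting (32) into (7) and using $\lambda\le1$, we obtain

$$
\Pr\{\sqrt nS_0>z+\eta_n\}-o(1)\le\mathrm P_n\le\Pr\{\sqrt nS_0>z\}+o(1). \tag{33}
$$

If $\mathrm V>0$, both sides tend to $Q(z/\sqrt{\mathrm V})=\varepsilon$ by (29). If $\mathrm V=0$, then $z=0$ and $S_0=0$ almost surely, so $\mathrm P_n\to0$. This proves Theorem 1. ∎

## V. Proofs of the Additional Results

### A. Exact Second-Order Asymptotics (Theorem 2)

For part (i), apply Lemma 5 with $u_n=\sqrt{2(\log n)/n}$. As above, $\Pr\{\mathcal A_n^{\rm c}\}\to0$, and $\sqrt nu_n^2\to0$. Thus (29) gives

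$$
(\sqrt nS_1,\sqrt nS_2)\Rightarrow(T-L_1,T-L_2),\qquad T\sim\mathcal N(0,\mathrm V). \tag{34}
$$

This proves (11). It also proves (12), because the threshold $\frac{\sqrt n}2\log\frac1\lambda$ for $\sqrt nS_1$ in (7) is zero if $\lambda=1$ and tends to infinity if $\lambda<1$.

For part (ii), note that $Z^n(i,j)$ is the sum of $Y^n(i)$ and an independent rotationally invariant vector without atoms. Hence each of the $N_k$ codewords of layer $k$ is rotationally invariant and almost surely nonzero, so (17) applies to it. The codewords may be dependent, but this does not affect a union bound.

Fix $\eta>0$ and put $t:=\sqrt{D_k/\sigma^2}\,e^{-(L_k+\eta)/\sqrt n}$. Every source sequence with $\sqrt nS_0>L_k+\eta$ satisfies $D_k\le W_0t^2$. Uniformly over these sequences,

$$
\Pr\{W_k\le D_k\mid X^n\}\le N_k\,\pi n\,t^{n-2}\le\pi n\,t^{-2}e^{-\eta\sqrt n+o(\sqrt n)}\to0. \tag{35}
$$

By (29), $\liminf_n\Pr\{W_k>D_k\}\ge Q((L_k+\eta)/\sqrt{\mathrm V})$. Letting $\eta\downarrow0$ gives (13). ∎

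### B. Moderate Deviation Asymptotics (Theorem 3)

We use the following form of the moderate deviations theorem [17, Theorem 3.7.1]. Let $U_i$ be i.i.d. with mean zero, variance $v>0$ and a moment generating function that is finite near zero. Then for every $c>0$,

$$
\frac1{n\rho_n^2}\log\Pr\Big\{\frac1n\sum_{i=1}^nU_i>c\rho_n\Big\}\to-\frac{c^2}{2v}. \tag{36}
$$

Apply this to $U_i=\pm(X_i^2-\sigma^2)/(2\sigma^2)$, whose variance is $\mathrm V$ and whose average is $\pm(e^{2S_0}-1)/2$. Since $(e^{2y}-1)/2=y(1+o(1))$ as $y\to0$, monotonicity in the threshold gives

$$
\frac1{n\rho_n^2}\log\Pr\{\pm S_0>c_n\rho_n\}\to-\frac{c^2}{2\mathrm V}\qquad\text{whenever }c_n\to c>0. \tag{37}
$$

Take $u_n:=\rho_n^{3/4}$ in Lemma 5. Then $u_n/\rho_n\to\infty$, and $nu_n^2\ge n^{1/4}$ for large $n$. By (26), and by (37) with $c$ arbitrarily large,

$$
\frac1{n\rho_n^2}\log\Pr\{\mathcal A_n^{\rm c}\}\to-\infty. \tag{38}
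$$

On $\mathcal A_n$ we have $S_k=S_0-\delta_k+o(\rho_n)$ uniformly, since $u_n^2=o(\rho_n)$. We also have $|S_1|\le u_n$ for large $n$, so the first event in (7) is eventually impossible on $\mathcal A_n$ if $\lambda<1$.

Put $c:=\theta_1$ if $\lambda=1$, and $c:=\theta_1+\theta_2$ if $\lambda<1$. Within $\mathcal A_n$, the event in (7) lies between two events of the form $\{S_0>(c+o(1))\rho_n\}$. Now (14) follows from (37) and (38). ∎

## VI. Conclusion

The second-order theorem of Bai, Wu and Zhou follows from two applications of one elementary estimate and the central limit theorem, for every memoryless source with a finite fourth moment. When the dispersion is positive, the same estimates show that the second-order sum rate is ensemble tight, as is the first-layer rate for $\lambda=1$.

The method is local, since it requires the source power and the rates to approach their design values. In the large deviations regime the length mismatch in (16) is no longer negligible, and the two codebook types have different exponents already for one layer [6].

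## References

[1] W. H. R. Equitz and T. M. Cover, "Successive refinement of information," *IEEE Trans. Inf. Theory*, vol. 37, no. 2, pp. 269–275, 1991.

[2] B. Rimoldi, "Successive refinement of information: Characterization of the achievable rates," *IEEE Trans. Inf. Theory*, vol. 40, no. 1, pp. 253–259, 1994.

[3] A. No, A. Ingber, and T. Weissman, "Strong successive refinability and rate-distortion-complexity tradeoff," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, pp. 3618–3635, 2016.

[4] L. Zhou, V. Y. F. Tan, and M. Motani, "Second-order and moderate deviations asymptotics for successive refinement," *IEEE Trans. Inf. Theory*, vol. 63, no. 5, pp. 2896–2921, 2017.

[5] A. Lapidoth, "On the role of mismatch in rate distortion theory," *IEEE Trans. Inf. Theory*, vol. 43, no. 1, pp. 38–47, 1997.

[6] L. Zhou, V. Y. F. Tan, and M. Motani, "Refined asymptotics for rate-distortion using Gaussian codebooks for arbitrary sources," *IEEE Trans. Inf. Theory*, vol. 65, no. 5, pp. 3145–3159, 2019.

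[7] L. Bai, Z. Wu, and L. Zhou, "Achievable refined asymptotics for successive refinement using Gaussian codebooks," *IEEE Trans. Inf. Theory*, 2023; arXiv:2208.03926.

[8] A. D. Wyner, "Random packings and coverings of the unit $n$-sphere," *Bell Syst. Tech. J.*, vol. 46, 1967.

[9] D. J. Sakrison, "A geometric treatment of the source encoding of a Gaussian random variable," *IEEE Trans. Inf. Theory*, vol. 14, 1968.

[10] A. Kipnis and G. Reeves, "Gaussian approximation of quantization error for estimation from compressed data," arXiv:2001.03243.

[11] M. J. Sabin and R. M. Gray, "Product code vector quantizers for waveform and voice coding," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 32, 1984.

[12] L. Pronzato and A. Zhigljavsky, "Optimal random quantisers for spherically symmetric distributions," arXiv:2610.11772.

[13] H. Jeong and Y.-H. Kim, "Sparse linear representation," arXiv:0905.1990.

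[14] R. Venkataramanan, T. Sarkar, and S. Tatikonda, "Lossy compression via sparse linear regression: Computationally efficient encoding and decoding," arXiv:1212.1707.

[15] G. Reeves and R. Venkataramanan, "Lossy compression via sparse regression codes: Generalized construction and finite-length bounds," arXiv:2608.14494.

[16] L. Zhou, "Second-order asymptotics for Gaussian multiple descriptions," arXiv:2612.42492.

[17] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
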